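# Optimal Sample Complexity of Price Optimization with Decision-dependent Uncertainty, without Smoothness or Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who changes a price also changes the distribution of the demand that will be observed. Hikima and Takeda studied this problem for a known demand density with bounded score, the score being the gradient of the log-density. Their method draws order $\epsilon^{-4}$ demand samples to reach an $\epsilon$-stationary point, and we show that its guarantee also needs a Lipschitz gradient. We drop that condition and ask only that the score have a bounded $p$-th moment, $1<p\le\infty$. We prove that the sample complexity is then $\epsilon^{-\max\{3,\,2p/(p-1)\}}$ up to logarithmic factors, with matching upper and lower bounds. In particular, $\tilde O(\epsilon^{-3})$ samples suffice under the original assumptions. The bound is independent of the number of products, the size of the feasible set and every smoothness constant. It counts demand samples with their costs, and does not charge for computations on the known density and sales function.

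## 1 Introduction

Prices affect the whole distribution of demand. Observations collected at one price therefore lose their value as the seller moves to other prices. A basic question is how many observations are needed before no small change of price is worthwhile.

Hikima and Takeda (2023) posed the problem as the minimization of $\mathbb E_{\xi\sim D(x)}[-s(x,\xi)+c(\xi)]$ over a compact convex set. Here $s$ is the sales, $c$ is the cost, and $D(x)$ has a known density. Their main result is Theorem 10 of the July 2023 version, which we call the *HT theorem*. It assumes a differentiable Lipschitz loss and a bounded score. It states that a projected stochastic gradient method finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. The batch sizes grow linearly, so the method draws order $\epsilon^{-4}$ samples.

This leaves three questions. First, the proof uses a bound on the gradient as if it were a Lipschitz constant of the gradient. Can stationarity be reached at all under the stated assumptions? Second, Poisson and Gaussian demands have unbounded scores. What is really needed of the score? Third, what is the best exponent?

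We answer all three. Let the score have $L^p$ norm at most $M$, let $|c|\le c_{\max}$, and put

$$
\kappa:=\frac{Mc_{\max}}{\epsilon},\qquad q:=\max\Big\{3,\frac{2p}{p-1}\Big\}\quad(q:=3\text{ if }p=\infty).
$$

Theorem 11 shows that $\tilde O(\kappa^q)$ samples suffice when the density and the expected sales are merely differentiable. Theorem 12 shows that $\tilde\Omega(\kappa^q)$ samples are necessary. Thus a third moment is as good as a bounded score, and the exponent $4$ is exactly the exponent for bounded Fisher information ($p=2$).

The method learns a model of the cost and takes proximal steps on the resulting objective, which removes the need for smoothness. It also keeps samples from past prices at geometrically spaced ages. Old samples cover most of the current distribution, and new samples are needed only for the small part that has recently become likely.

**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. Once a probability measure $\mu$ is fixed, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ are the inner product and norm of $L^2(\mu)$. The inner product acts coordinatewise on vector-valued functions. We write $[N]:=\{1,\dots,N\}$ and $p':=p/(p-1)$. Tildes hide logarithmic factors, and implied constants depend only on $p$.

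## 2 Related Works

### 2.1 Optimization Problems with Decision-dependent Uncertainty

The closest work is Hikima and Takeda (2023), whose formulation we keep. Later studies treat unknown distributions by zeroth-order methods (Hikima and Takeda, 2025; Liu et al., 2026) or by estimating distribution parameters (Hamaguchi et al., 2026). They have less information, and their bounds grow with the dimension. Like us, Hamaguchi et al. count samples and regard integration against a specified distribution as exact.

### 2.2 Optimization Methods for Non-convex Stochastic Problems

**Nonsmooth methods.** Buzaglo and Kornowski (2026) extend Cutkosky et al. (2023) to convex constraints; see also Li et al. (2026). Combined with the estimator of Hikima and Takeda, their method needs $\tilde O(\delta^{-1}\epsilon^{-3})$ samples. It certifies a convex combination of gradients within distance $\delta$ of the output. Our guarantee is the case $\delta=0$, where that bound is infinite.

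**Variance reduction and sample reuse.** Policy gradient methods attain $O(\epsilon^{-3})$ when the score is both bounded and Lipschitz (Xu et al., 2020; Paczolay et al., 2024). Montenegro et al. (2026) obtain $\tilde O(\epsilon^{-2})$ when, in addition, the variance of the importance weights is uniformly bounded. We assume none of these conditions.

**Lower bounds.** The $\epsilon^{-4}$ and $\epsilon^{-3}$ bounds of Arjevani et al. (2023) concern black-box gradient oracles. They do not apply when the density is known, so we give a separate construction. It uses hidden paths in the spirit of Vavasis (1993) and a variant of the tree embedding of Bourgain (1986).

### 2.3 Adaptive Reuse of Data

One of our tools answers adaptive queries about a fixed distribution, as in Dwork et al. (2015). Recent results on this problem include Gribelyuk et al. (2026), Nikolov and Tang (2026) and, with a known reference distribution, Huh (2026). We need unbounded vector-valued queries, so we prove the required statement in full. The proof borrows the posterior argument of Jung et al. (2020), the per-sample budgets of Feldman and Zrnic (2021), and the Rademacher–Menshov decomposition. Fitting a model to successive answers follows Hardt and Rothblum (2010), and our fit uses the least-mean-squares energy inequality (Hassibi et al., 1996).

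## 3 Optimization Problem

### 3.1 Problem Definition

The price is $x\in\mathcal C\subset\mathbb R^n$. The demand $\xi$ lies in a Borel subset $\Xi$ of a Euclidean space. Its law $D(x)$ has a jointly measurable density $P_x(\xi)$ with respect to a fixed $\sigma$-finite measure $d\xi$. We write $\mathbb E_x$ for expectation under $D(x)$ and $P_x(A)$ for the probability of a set $A$. The problem is

$$
\text{(P)}\qquad \min_{x\in\mathcal C}\ F(x):=-S(x)+\mathbb E_x[c(\xi)],\qquad S(x):=\mathbb E_x[s(x,\xi)].
$$

A *sample at $x$* is a pair $(\xi,c(\xi))$ with $\xi\sim D(x)$. The cost is seen only through samples, as in the algorithm of Hikima and Takeda. The set $\mathcal C$, the sales function and the density are known. Integrals and minimizations that involve only known functions are exact and are not counted.

Our method thus needs no more information than theirs, but it does much more arithmetic. We claim no improvement in running time.

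### 3.2 Assumptions

**Assumption 1.** The set $\mathcal C$ is nonempty, compact and convex. The function $S$ is differentiable on an open convex set $\mathcal O\supset\mathcal C$. The cost is measurable and $|c|\le c_{\max}$.

**Assumption 2.** For every $\xi$, the density $P_x(\xi)$ is positive and differentiable in $x\in\mathcal O$. For some $p\in(1,\infty]$ and $M>0$,

$$
\big(\mathbb E_x\|\nabla_x\log P_x(\xi)\|^p\big)^{1/p}\le M\qquad(x\in\mathcal O),
$$

with a supremum over $\xi$ when $p=\infty$.

The HT theorem assumes compact $\Xi$, compact convex $\mathcal C$, and Assumption 2 with $p=\infty$ on $\mathbb R^n$. It also assumes that $f:=-s+c$ is continuous in $\xi$, and differentiable and $L_f$-Lipschitz in $x$. Let $f_{\max}:=\max_{\mathcal C\times\Xi}|f|$.

**Proposition 1.** *Under the assumptions of the HT theorem, fix $x_0\in\mathcal C$ and subtract $s(x_0,\xi)$ from both $s$ and $c$. Then Assumptions 1 and 2 hold with $p=\infty$, the same $M$, and $c_{\max}=f_{\max}$.*

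All proofs are in Appendix A.

### 3.3 Application Examples

**Multiproduct pricing.** Each of $m$ independent buyers chooses product $i$ with probability proportional to $e^{\gamma_i(\alpha_i-x_i)}$, or leaves with probability proportional to a constant. Hikima and Takeda bound the score by $nm\gamma^{\max}$, where $\gamma^{\max}:=\max_i|\gamma_i|$. A moment bound removes the number of products.

**Proposition 2.** *This model satisfies Assumption 2 with $p=4$ and $M=3^{1/4}\sqrt m\,\gamma^{\max}$.*

**Poisson and Gaussian demand.** Poisson demand with a positive $C^1$ intensity satisfies Assumption 2 for every finite $p$ on a bounded neighborhood of $\mathcal C$. So does Gaussian demand with a $C^1$ mean and a fixed nonsingular covariance. In both cases the score is affine in $\xi$ with bounded coefficients.

### 3.4 Limits of the Existing Guarantee

The gradient mapping is $\mathcal G(x,\beta):=(x-\mathrm{proj}_{\mathcal C}(x-\beta\nabla F(x)))/\beta$.

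**Proposition 3.** *For every iteration limit $N$, there is an instance satisfying the assumptions of the HT theorem, with $\mathcal C=[-1,1]$, $L_f=1$ and score bound $0$, on which the prescribed algorithm started at $0$ always returns a point with $|\mathcal G(x,1/2)|^2\ge1/2$.*

The HT theorem would bound this quantity by $O(1/N)$, uniformly over these instances. Its proof is repaired by assuming that $\nabla F$ is Lipschitz and using that constant in the step sizes. We instead keep the assumptions and change the method.

## 4 Proposed Method

### 4.1 Preliminaries

**Definition 1 (Residual).** For $x\in\mathcal C$ and $g\in\mathbb R^n$, let $\mathrm{res}(x,g)$ be the least $\rho\ge0$ such that $g^\top(x-y)\le\rho\|x-y\|$ for all $y\in\mathcal C$. Put $\mathrm{res}(x):=\mathrm{res}(x,\nabla F(x))$.

**Definition 2 ($\epsilon$-stationary point).** A random point $\hat x\in\mathcal C$ is $\epsilon$-stationary if $\mathbb E[\mathrm{res}(\hat x)^2]\le\epsilon^2$.

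The residual is $1$-Lipschitz in $g$. The point $y=\mathrm{proj}_{\mathcal C}(x-\beta\nabla F(x))$ satisfies $\nabla F(x)^\top(x-y)\ge\|x-y\|^2/\beta$, so $\|\mathcal G(x,\beta)\|\le\mathrm{res}(x)$. Definition 2 therefore implies the stationarity condition of the HT theorem for every step size.

**Lemma 4.** *Let Assumption 2 hold with $p<\infty$, and let $x,y\in\mathcal O$.*

*(a) $P_x(\{P_x>2P_y\})\le(2M\|x-y\|)^p$.*

*(b) For bounded measurable $h$, the map $x\mapsto\mathbb E_x[h]$ is differentiable, with gradient $\int h\,\nabla P_x\,d\xi$.*

In the construction below, Assumptions 1 and 2 hold and $\kappa\ge2$. By Jensen's inequality we may replace $p$ by $\min\{p,3\}$, so that $q=2p'$. By rescaling prices and money we may take $M=c_{\max}=1$, so that $\epsilon=1/\kappa$. Set

$$
\eta:=\frac{\epsilon}{128},\qquad r:=\frac12\,\eta^{1/(p-1)}\le\frac1{32}.
$$

A *cost model* is a measurable function $h:\Xi\to[-1,1]$. Its objective is $F_h(x):=-S(x)+\mathbb E_x[h]$.

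### 4.2 Truncated Gradient Kernel for (P)

For $z,x\in\mathcal C$ with $\|x-z\|\le r$, define the following known functions of $\xi$:

$$
b_{z,x}:=\frac{\nabla P_x}{P_z}\,\mathbf 1\Big\{P_x\le2P_z,\ \|\nabla P_x\|\le\frac{P_x}{2r}\Big\},\qquad
a_{z,x}:=\Big(b_{z,x},\ \int_0^1b_{z,z+t(x-z)}\,dt\Big).
$$

The first half of $a_{z,x}$ tests the gradient of a model at $x$. The second half tests its predicted decrease from $z$ to $x$.

**Lemma 5.** *For such $z$ and $x$, the following hold.*

*(a) $\int\|\nabla P_x-b_{z,x}P_z\|\,d\xi\le2\eta$.*

*(b) $\|a_{z,x}\|\le2/r$ pointwise, and $\mathbb E_z\|a_{z,x}\|^p\le4^p$.*

*(c) For a cost model $h$, let $\Delta:=\|\mathbb E_z[a_{z,x}(c-h)]\|+4\eta$. Then*

$$
\|\nabla F(x)-\nabla F_h(x)\|\le\Delta,\qquad F(x)-F(z)\le F_h(x)-F_h(z)+\Delta\|x-z\|.
$$

### 4.3 Reusable Estimator

The tests are chosen after the samples have been used, so plain sample averages may overfit. Fix a known probability measure $\mu$ and positive integers $L,m$. A *batch* consists of $m$ independent samples $(\xi_i,c(\xi_i))$ with $\xi_i\sim\mu$. Given successive functions $u_1,u_2,\dots$, the batch *measures* $u_j$ by returning

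$$
y_j:=\frac1m\sum_{i=1}^m v_j(\xi_i)c(\xi_i)+\sqrt{\frac{6L}{m}}\,\omega_j,\qquad v_j:=u_j\,\mathbf 1\Big\{\sum_{i\le j}u_i^2\le Lm\Big\}.\tag{1}
$$

The $\omega_j$ are independent standard normal variables. We call inputs to a procedure *adaptive* if each is a measurable function of its earlier outputs and of a seed independent of its samples and internal randomness.

**Lemma 6.** *Let $R<2^L$. If adaptive inputs $u_1,\dots,u_R$ are always pairwise orthogonal with $\|u_j\|_\mu\le1$, then*

$$
\mathbb E\sum_{j=1}^R(y_j-\langle u_j,c\rangle)^2\le\frac{30LR}{m}.
$$

Algorithm 1 reduces general queries to orthogonal ones. Each batch remeasures directions that were measured by the batch before it.

**Algorithm 1 (Reusable estimator for $\mu$, with parameters $L,m$).**

Draw $L$ independent batches. Set $\hat c:=0$, $H_0:=L^2(\mu)$ and $H_1=\dots=H_L:=\{0\}$. On a query $a=(a_1,\dots,a_d)$ with coordinates in $L^2(\mu)$:

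1. Answer $\langle a,\hat c\rangle$.
2. Select level $\ell\in[L]$ with probability $2^{-\ell}$. With the remaining probability, make no update.
3. Let $\Pi$ be the orthogonal projection onto $H_{\ell-1}$. If every $\Pi a_i$ is zero, make no update. Otherwise select $i$ with probability proportional to $\|\Pi a_i\|_\mu^2$ and put $u:=\Pi a_i/\|\Pi a_i\|_\mu$.
4. Measure $u$ on batch $\ell$, obtaining $y$. Set $\hat c\leftarrow\hat c+(y-\langle u,\hat c\rangle)u$.
5. Set $H_{\ell-1}\leftarrow H_{\ell-1}\cap u^\perp$ and $H_\ell\leftarrow H_\ell\oplus\mathbb Ru$.

**Proposition 7.** *Let $T<2^L$. If adaptive queries $a_1,\dots,a_T$ always satisfy $\int\|a_t\|^2d\mu\le V$, then the answers $g_t$ of Algorithm 1 satisfy*

$$
\sum_{t=1}^T\mathbb E\|g_t-\langle a_t,c\rangle\|^2\le V\Big(2+\frac{60L^2T}{m}\Big).
$$

### 4.4 Proposed Algorithm

Let $J:=0$ if $p\le2$. Otherwise let $J$ be the least integer with $2^{J+2}r\ge1$. Let $K$ be the least power of two with $K\ge1/(\eta r)$; it is a multiple of $2^J$. For $0\le j\le J$, put

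$$
V_j:=32\,(2^{j+2}r)^{p-2},\qquad V:=V_J,\qquad T:=\Big\lceil\frac{(J+1)^2V}{\eta^2}\Big\rceil,
$$

$$
L:=\lceil\log_2(KT+1)\rceil,\qquad m_j:=\Big\lceil\frac{(J+1)^2L^2V_j}{\eta^2}\Big\rceil .
$$

**Algorithm 2 (Proximal method with multiscale sample reuse).**

Choose $z_0\in\arg\max_{\mathcal C}S$. For $k=0,\dots,K-1$:

1. For each $j\in\{0,\dots,J\}$ such that $2^j$ divides $k$, set $w_j:=z_k$. Replace the estimator $\mathsf E_j$ by a new copy of Algorithm 1 for $D(w_j)$ with parameters $L,m_j$.
2. Partition $\Xi$ into $A_0,\dots,A_J$ by assigning $\xi$ to the largest $j$ with $P_{z_k}(\xi)\le2P_{w_j}(\xi)$. The index $j=0$ always qualifies.
3. Set $h_1:=0$. For $t=1,\dots,T$:
   - Choose $x_t\in\arg\min\{F_{h_t}(x)+60\eta\|x-z_k\|: x\in\mathcal C,\ \|x-z_k\|\le r\}$, and put $a_t:=a_{z_k,x_t}$.
   - Send $a_t^j:=a_t\mathbf 1_{A_j}P_{z_k}/P_{w_j}$ to $\mathsf E_j$ for each $j$. Let $g_t$ be the sum of the answers.
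   - Let $h_{t+1}$ be $h_t+V^{-1}a_t^\top(g_t-\mathbb E_{z_k}[a_th_t])$, clipped pointwise to $[-1,1]$.
4. Set $z_{k+1}:=x_t$ for a uniformly random $t\in[T]$.

Return one of $z_1,\dots,z_K$, chosen uniformly at random.

Samples are drawn only in step 1. Each subproblem minimizes a continuous function over a compact set, and we fix measurable choices of the minimizers. The distance penalty is that of Ekeland's variational principle.

The next lemma explains the saving. For $p>2$, the estimators that are renewed often receive queries of small variance.

**Lemma 8.** *In every inner round,*

$$
\mathbb E_{z_k}\|a_t\|^2\le V,\qquad \mathbb E_{w_j}\|a_t^j\|^2\le V_j\le V,\qquad \sum_j\mathbb E_{w_j}[a_t^jc]=\mathbb E_{z_k}[a_tc].
$$

Level $j$ is renewed $K/2^j$ times. Its total sample size is therefore proportional to $2^{-j}V_j=2^{j(p-3)}V_0$, which is the source of the threshold $p=3$.

**Lemma 9.** *Let $\Delta_k$ be the quantity $\Delta$ of Lemma 5(c) for $z_k$ and the pair $(x_t,h_t)$ selected in step 4. Then $\frac1K\sum_k\mathbb E\Delta_k\le12\eta$.*

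**Lemma 10.** *The output of Algorithm 2 has residual at most $120\eta$ with probability at least $1/2$.*

A validation phase, as in Ghadimi and Lan (2013), turns this into a mean-square guarantee.

**Algorithm 3 (Validated method).** Run Algorithm 2 independently $Q:=\lceil2\log_2(1/\eta)\rceil$ times. Take the $Q$ outputs and $z_0$ as candidates. At each candidate $x$, draw $\lceil(Q+1)V/\eta^2\rceil$ new samples, and let $\hat g(x)$ be $-\nabla S(x)$ plus the sample mean of $c\,b_{x,x}$. Return a candidate that minimizes $\mathrm{res}(x,\hat g(x))$.

**Theorem 11.** *Suppose that Assumptions 1 and 2 hold with $p\in(1,\infty]$, and let $\kappa=Mc_{\max}/\epsilon\ge2$. Algorithm 3 returns $\hat x\in\mathcal C$ with*

$$
\mathbb E\Big[\sup_{\beta>0}\|\mathcal G(\hat x,\beta)\|^2\Big]\le\mathbb E[\mathrm{res}(\hat x)^2]\le\epsilon^2 .
$$

*It draws $O(\kappa^q\log^7\kappa)$ samples at $O(\kappa^{q/2}\log\kappa)$ feasible prices, where $q=\max\{3,2p/(p-1)\}$. In particular, under the assumptions of the HT theorem it draws $\tilde O((Mf_{\max}/\epsilon)^3)$ samples.*

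## 5 Lower Bound

**Theorem 12.** *Fix $p\in(1,\infty]$, and let $\kappa=Mc_{\max}/\epsilon$ be sufficiently large. Suppose that a randomized algorithm draws at most $N$ samples, at adaptively chosen prices, and returns an $\epsilon$-stationary point on every instance satisfying Assumptions 1 and 2. Then*

$$
N=\Omega\big(\kappa^q/\log^{1+q/2}\kappa\big).
$$

*This holds even with unlimited computation, finite $\Xi$, and infinitely differentiable $s$ and $P_x$.*

**Remark.** The hard instances have large dimension, diameter and sales gradient. Theorem 12 thus gives optimality among bounds that, like Theorem 11, do not depend on these quantities.

It does not exclude a smaller exponent at the price of a global bound on the importance weights, as in Montenegro et al. (2026). For example, let $p=\infty$ and let $\mathcal C$ have diameter $H$. Run step 3 with one estimator at $z_0$, with $x_t\in\arg\min_{\mathcal C}F_{h_t}$, $a_t=\nabla P_{x_t}/P_{z_0}$ and $V=M^2e^{MH}$. By Proposition 7 and inequality (5) below, a random $x_t$ is $\epsilon$-stationary after $\tilde O(e^{MH}\kappa^2)$ samples.

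## 6 Conclusion

We determined, up to logarithmic factors, the number of demand samples needed to find a stationary price when the demand density is known. Smoothness is unnecessary. The exponent is $3$ once the score has a bounded third moment, and it is $2p/(p-1)$ for $p<3$.

Two questions remain. One is how little arithmetic suffices at this sample size when some smoothness is available. The other is the exact complexity when the dimension and the diameter are also prescribed.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
- N. Aronszajn, P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific J. Math.* 6, 1956.
- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.
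- G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- H. Hamaguchi, Y. Hikima, H. Sawada, A. Takeda. Adaptive gradient-based methods for a broader class of optimization problems under performative prediction. arXiv:2607.26562, 2026.
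- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44, 1996.
- Y. Hikima, A. Takeda. Stochastic approach for price optimization problems with decision-dependent uncertainty. arXiv:2307.00492, 2023.
- Y. Hikima, A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.
- J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.
- W. A. Kirk. Hyperconvexity of $\mathbb R$-trees. *Fund. Math.* 156, 1998.
- M. Li, T. Tsuchiya, K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.
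- C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026; arXiv:2506.06178.
- A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Mach. Learn.* 113, 2024.
- W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
- P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.

## A Proofs

### A.1 Proof of Proposition 1

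The subtraction leaves $f$ unchanged. The new cost is $f(x_0,\cdot)$, which is bounded by $f_{\max}$. The new sales function is $f(x_0,\xi)-f(x,\xi)$.

Since $\log P_x$ is $M$-Lipschitz, both this function and $P_x/P_{x_0}$ are differentiable, locally bounded and locally Lipschitz in $x$, with bounds uniform in $\xi$. Dominated convergence shows that $S(x)=\mathbb E_{x_0}[s(x,\xi)P_x/P_{x_0}]$ is differentiable. ∎

### A.2 Proof of Proposition 2

The score is a sum of $m$ independent copies of a centered vector $Z$ with $Z_i=\gamma_i(\pi_i-\mathbf 1\{i\text{ is chosen}\})$, where $\pi_i$ is the choice probability. Write $\gamma=\gamma^{\max}$. Then $\|Z\|^2\le2\gamma^2$ and $\mathbb E\|Z\|^2\le\gamma^2$. The fourth moment of the norm of the sum is at most

$$
m\,\mathbb E\|Z\|^4+3m(m-1)(\mathbb E\|Z\|^2)^2\le3m^2\gamma^4.\qquad∎
$$

### A.3 Proof of Proposition 3

Let $\Xi$ be a single point, fix an irrational $\theta\in(0,1/2)$, and let $f_\nu(x):=\sqrt{(x-\theta)^2+\nu^2}$ for $\nu>0$. With the prescribed parameters and $x_0=x_0^{ag}=0$, the algorithm is

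$$
x_k^{md}=\tfrac{k-1}{k+1}x_{k-1}^{ag}+\tfrac2{k+1}x_{k-1},\qquad g_k=f_\nu'(x_k^{md}),
$$

$$
x_k=\mathrm{proj}_{\mathcal C}(x_{k-1}-\tfrac k4g_k),\qquad x_k^{ag}=\mathrm{proj}_{\mathcal C}(x_k^{md}-\tfrac12g_k).
$$

It returns some $x_k^{md}$ with $k\le N$.

If $f_\nu'$ is replaced by $\mathrm{sign}(\cdot-\theta)$, all iterates are rational and hence differ from $\theta$. By induction, the first $N$ true iterates converge to these as $\nu\to0$. So $g_k^2\ge1/2$ for all $k\le N$ when $\nu$ is small. Finally, $x-f_\nu'(x)/2\in[-1,1]$ for every $x\in[-1,1]$, so $\mathcal G(x,1/2)=f_\nu'(x)$. ∎

### A.4 Proof of Lemma 4

An everywhere differentiable function on an interval whose derivative is integrable satisfies the fundamental theorem of calculus (Rudin, 1987, Theorem 7.21). We have $\int\|\nabla P_x^{1/p}\|^pd\xi\le(M/p)^p$, and Hölder's inequality gives

$$
\int_A\|\nabla P_x\|\,d\xi\le M\,P_x(A)^{1/p'}.\tag{2}
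$$

By Tonelli's theorem, the fundamental theorem therefore applies to $P_x^{1/p}(\xi)$ and $P_x(\xi)$ along any fixed segment in $\mathcal O$, for almost every $\xi$.

(a) Minkowski's integral inequality gives $\|P_x^{1/p}-P_y^{1/p}\|_{L^p(d\xi)}\le M\|x-y\|/p$. On the set $\{P_x>2P_y\}$,

$$
P_x^{1/p}-P_y^{1/p}\ge(1-2^{-1/p})P_x^{1/p}\ge\frac{P_x^{1/p}}{2p}.
$$

Taking $L^p$ norms on this set proves (a).

(b) Let $R_v:=|P_{x+v}-P_x-v^\top\nabla P_x|/\|v\|$, which tends to $0$ pointwise as $v\to0$. Fix $\delta>0$ and put $A_v:=\{R_v>\delta P_x\}$. Then $P_x(A_v)\to0$.

By (2) with $A=\Xi$, we have $P_{x+tv}(A_v)\le P_x(A_v)+M\|v\|$ for $t\in[0,1]$. Applying (2) along the segment gives

$$
\int R_v\,d\xi\le\delta+2M\big(P_x(A_v)+M\|v\|\big)^{1/p'}.
$$

Hence $\int R_v\,d\xi\to0$, which proves (b). ∎

### A.5 Proof of Lemma 5

(a) By (2) and Lemma 4(a), the integral of $\|\nabla P_x\|$ over $\{P_x>2P_z\}$ is at most $(2r)^{p-1}=\eta$. Its integral over $\{\|\nabla\log P_x\|>1/(2r)\}$ is at most $(2r)^{p-1}\mathbb E_x\|\nabla\log P_x\|^p\le\eta$.

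(b) By definition, $\|b_{z,x}\|\le1/r$ and $\mathbb E_z\|b_{z,x}\|^p\le2^{p-1}\mathbb E_x\|\nabla\log P_x\|^p\le2^p$. The same bounds hold at every point of the segment from $z$ to $x$. The triangle and Minkowski inequalities give the claim.

(c) The function $F-F_h=\mathbb E_x[c-h]$ has gradient $\int(c-h)\nabla P_x\,d\xi$, and $|c-h|\le2$. By (a), at each point $y$ of the segment this gradient is within $4\eta$ of $\mathbb E_z[b_{z,y}(c-h)]$. Taking $y=x$ gives the first inequality. The gradient is bounded, so we may integrate it along the segment, which gives the second. ∎

### A.6 Proof of Lemma 6

Fix the seed, so that each $u_j$ is a function of $y_1,\dots,y_{j-1}$. Put $B:=Lm$ and $Y:=(y_1,\dots,y_R)$. Let $\rho$ be the conditional density of $\xi_1$ given $Y$, with respect to $\mu$. By symmetry, it is also the conditional density of every $\xi_i$.

**Step 1: $\mathbb E\|\rho-1\|_\mu^2\le4R/B$.** By Jensen's inequality, it suffices to prove this after conditioning also on $\xi_2,\dots,\xi_m$.

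Let $\mathbb E_\circ$ refer to the experiment in which the term $i=1$ is omitted from (1), with noise variables $\omega_j$. Relative to it, the law of $Y$ given $\xi_1=\xi$ has density $Z_R(\xi)$, where

$$
Z_j(\xi):=\exp\sum_{i\le j}\Big(\alpha_i\omega_i-\frac{\alpha_i^2}2\Big),\qquad\alpha_i:=\frac{v_i(\xi)c(\xi)}{\sqrt{6B}}.
$$

The sums $\Gamma_j:=\sum_{i\le j}\alpha_i^2$ are predictable. They satisfy $\Gamma_R\le1/6$ and $\int\Gamma_R\,d\mu\le R/(6B)$.

The posterior density is $Z_R/\int Z_R\,d\mu$. Jensen's inequality for $t\mapsto1/t$ and the inequality $a^2b\le\frac23a^3+\frac13b^3$ give

$$
1+\mathbb E\|\rho-1\|_\mu^2=\mathbb E_\circ\frac{\int Z_R^2\,d\mu}{\int Z_R\,d\mu}\le\int\mathbb E_\circ\Big[\tfrac23Z_R^3+\tfrac13Z_R^{-3}\Big]d\mu\le1+\tfrac23\int\mathbb E_\circ W_R\,d\mu .
$$

Here $W_j:=Z_j^3+Z_j^{-3}-2\ge0$, and the last step uses $\mathbb E_\circ Z_R^{-3}\ge1$.

Conditionally on the past, one step multiplies the means of $Z^3$ and $Z^{-3}$ by $e^{3\alpha_j^2}$ and $e^{6\alpha_j^2}$. The conditional mean of $W_j$ is thus at most $e^{6\alpha_j^2}(W_{j-1}+2)-2$, so

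$$
\mathbb E_\circ[e^{-6\Gamma_j}W_j]\le\mathbb E_\circ[e^{-6\Gamma_{j-1}}W_{j-1}]+12\,\mathbb E_\circ\alpha_j^2 .
$$

It follows that $\mathbb E_\circ W_R\le12e\,\mathbb E_\circ\Gamma_R$. Therefore $\mathbb E\|\rho-1\|_\mu^2\le4eR/(3B)\le4R/B$.

**Step 2: a Bessel inequality after truncation.** For every $Y$ and every $\phi\in L^2(\mu)$,

$$
\sum_j\langle v_j,\phi\rangle^2\le L^2\|\phi\|_\mu^2,\qquad\sum_j\langle u_j-v_j,\phi\rangle^2\le L^2\|\phi\|_\mu^2.\tag{3}
$$

To see this, let $\nu(\xi)$ be the number of $j\le R$ with $\sum_{i\le j}u_i(\xi)^2\le B$. Then $v_j=u_j\mathbf 1\{\nu\ge j\}$.

Consider the dyadic subintervals $I$ of $\{0,\dots,2^L-1\}$ with lengths $1,2,\dots,2^{L-1}$. Each integer lies in $L$ of them, and $\{j,\dots,2^L-1\}$ is a disjoint union of at most $L$ of them. The Cauchy–Schwarz and Bessel inequalities give

$$
\sum_j\langle v_j,\phi\rangle^2\le L\sum_I\sum_j\langle u_j,\phi\mathbf 1\{\nu\in I\}\rangle^2\le L\sum_I\|\phi\mathbf 1\{\nu\in I\}\|_\mu^2=L^2\|\phi\|_\mu^2 .
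$$

The same argument with $\{0,\dots,j-1\}$ gives the second inequality.

**Step 3: conclusion.** Taking the conditional expectation of (1) given $Y$ yields

$$
y_j-\langle u_j,c\rangle=\sqrt{6L/m}\;\mathbb E[\omega_j\mid Y]+\langle v_j,c(\rho-1)\rangle-\langle u_j-v_j,c\mathbf 1\{\nu<R\}\rangle .
$$

Markov's inequality gives $\mu(\nu<R)\le R/B$. By Step 1, (3) and Minkowski's inequality, the square root of the expected sum of squares is at most

$$
\sqrt{6LR/m}+2L\sqrt{R/B}+L\sqrt{R/B}=(\sqrt6+3)\sqrt{LR/m}.
$$

Since $(\sqrt6+3)^2<30$, the lemma follows. ∎

### A.7 Proof of Proposition 7

The spaces $H_0,\dots,H_L$ always form an orthogonal decomposition of $L^2(\mu)$. A function measured on batch $\ell$ stays in $H_\ell\oplus\dots\oplus H_L$, while every later input to that batch comes from $H_{\ell-1}$. The inputs to each batch are therefore orthonormal.

Condition on all level selections, and regard the other batches and the remaining random choices as the seed. Pad with zero inputs for skipped updates. Lemma 6 shows that the expected sum of squared measurement errors of batch $\ell$ is at most $\tau2^{-\ell}T$, where $\tau:=30L/m$.

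At the start of round $t$, let $e:=c-\hat c$ and let $\Pi_\ell$ project onto $H_\ell$. Put

$$
\Phi_\ell:=\|\Pi_\ell e\|_\mu^2,\qquad d_{\ell,t}:=\frac{\sum_i\langle\Pi_\ell a_{t,i},e\rangle^2}{\sum_i\|\Pi_\ell a_{t,i}\|_\mu^2},
$$

with $0/0:=0$. An update at level $\ell$ lowers $\Phi_{\ell-1}$ by $\langle u,e\rangle^2$ and raises $\Phi_\ell$ by $(y-\langle u,c\rangle)^2$. It leaves the other potentials unchanged.

For $\ell<L$, the conditional expectation of the amount removed from $\Phi_\ell$ in round $t$ is $2^{-\ell-1}d_{\ell,t}$. The potentials are nonnegative. Initially $\Phi_0\le1$ and the others vanish. Hence

$$
\sum_t\mathbb E d_{0,t}\le2,\qquad\sum_t\mathbb E d_{\ell,t}\le2\tau T\quad(1\le\ell<L).
$$

For the last level, $\mathbb E d_{L,t}\le\mathbb E\Phi_L\le\tau2^{-L}T\le\tau$. Finally, the triangle and Cauchy–Schwarz inequalities give

$$
\|\langle a_t,e\rangle\|^2\le\Big(\sum_\ell\Big(d_{\ell,t}\sum_i\|\Pi_\ell a_{t,i}\|_\mu^2\Big)^{1/2}\Big)^2\le V\sum_\ell d_{\ell,t}.
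$$

Summing over $t$ gives the bound $V(2+2L\tau T)$. ∎

### A.8 Proof of Lemma 8

The identity holds because the sets $A_j$ partition $\Xi$.

If $p\le2$, then $J=0$ and $a_t^0=a_t$. Lemma 5(b) gives $\mathbb E_{z_k}\|a_t\|^2\le(2/r)^{2-p}4^p\le V_0$.

Let $p>2$. Then $V_j$ increases with $j$, and $\mathbb E_{z_k}\|a_t\|^2\le16\le V$. For $j<J$, we have $A_j\subset\{P_{z_k}>2P_{w_{j+1}}\}$ and $\|z_k-w_{j+1}\|\le2^{j+1}r$. Lemma 4(a) gives

$$
P_{z_k}(A_j)\le(2^{j+2}r)^p.\tag{4}
$$

This also holds for $j=J$, where the right side is at least $1$. On $A_j$ we have $P_{z_k}\le2P_{w_j}$. By Hölder's inequality and (4),

$$
\mathbb E_{w_j}\|a_t^j\|^2\le2\,\mathbb E_{z_k}\big[\|a_t\|^2\mathbf 1_{A_j}\big]\le32\,P_{z_k}(A_j)^{1-2/p}\le V_j.\qquad∎
$$

### A.9 Proof of Lemma 9

Realize every sample as a measurable function of its price and an independent uniform variable. Consider one copy of $\mathsf E_j$, and condition on all the underlying random variables that do not belong to it. Its measure $D(w_j)$ is then fixed, and its queries are functions of its own earlier answers. Thus Proposition 7 applies to its $2^jT$ queries.

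By Lemma 8, its mean squared error per query is at most

$$
\frac{2V_j}{T}+\frac{60L^2V_j}{m_j}\le\frac{62\eta^2}{(J+1)^2}.
$$

The error $n_t:=g_t-\mathbb E_{z_k}[a_tc]$ is the sum of $J+1$ such errors. The average of $\mathbb E\|n_t\|^2$ over all $KT$ inner rounds is therefore at most $62\eta^2$.

Fix $k$. Put $\mu:=D(z_k)$, $e_t:=c-h_t$ and $d_t:=\langle a_t,e_t\rangle$. Clipping does not increase the distance to $c$, and $\|a_t^\top v\|_\mu^2\le V\|v\|^2$ for every vector $v$. Hence

$$
\|e_{t+1}\|_\mu^2\le\|e_t\|_\mu^2-\frac2Vd_t^\top(d_t+n_t)+\frac1V\|d_t+n_t\|^2=\|e_t\|_\mu^2+\frac{\|n_t\|^2-\|d_t\|^2}{V}.
$$

Since $\|e_1\|_\mu\le1$, this gives

$$
\sum_{t=1}^T\|d_t\|^2\le V+\sum_{t=1}^T\|n_t\|^2.\tag{5}
$$

As $V/T\le\eta^2$, the average of $\mathbb E\|d_t\|^2$ over all rounds is at most $63\eta^2$. So the average of $\mathbb E\|d_t\|$ is at most $8\eta$. The index in step 4 is uniform and independent of the inner loop, and $\Delta_k=\|d_t\|+4\eta$ at that index. ∎

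### A.10 Proof of Lemma 10

Let $B_k$ be the event $\|z_{k+1}-z_k\|=r$. Comparing the minimizer of the subproblem with $z_k$ and applying Lemma 5(c) gives

$$
F(z_{k+1})-F(z_k)\le(\Delta_k-60\eta)\|z_{k+1}-z_k\|\le r\Delta_k-60\eta r\,\mathbf 1_{B_k}.
$$

Since $z_0$ maximizes $S$, we have $F(z_0)-\min_{\mathcal C}F\le2$. Summing and using Lemma 9, we obtain

$$
\frac1K\sum_k\Pr(B_k)\le\frac{2}{60\eta rK}+\frac15\le\frac1{30}+\frac15 .
$$

Markov's inequality also gives $\frac1K\sum_k\Pr(\Delta_k>60\eta)\le1/5$. For a uniform $k$, with probability more than $1/2$, the event $B_k$ fails and $\Delta_k\le60\eta$.

In that case the ball constraint is inactive. Let $h$ be the selected model. Moving from $z_{k+1}$ toward any $y\in\mathcal C$ shows that

$$
\nabla F_h(z_{k+1})^\top(z_{k+1}-y)\le60\eta\|z_{k+1}-y\|.
$$

Lemma 5(c) now gives $\mathrm{res}(z_{k+1})\le120\eta$. ∎

### A.11 Proof of Theorem 11

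Since $z_0$ maximizes $S$, we have $\mathrm{res}(z_0)\le\|\int c\,\nabla P_{z_0}\,d\xi\|\le1$. By Lemma 10, the smallest residual among the candidates has second moment at most $(120\eta)^2+2^{-Q}\le(121\eta)^2$.

By Lemma 5(a), each $\hat g(x)$ has bias at most $2\eta$. As in Lemma 8, $\mathbb E_x\|b_{x,x}\|^2\le V$, so its variance is at most $\eta^2/(Q+1)$. The largest of the $Q+1$ gradient errors therefore has root mean square at most $3\eta$. The residual is $1$-Lipschitz in the gradient, so

$$
\big(\mathbb E\,\mathrm{res}(\hat x)^2\big)^{1/2}\le121\eta+6\eta\le\epsilon .
$$

It remains to count samples. We have $L,J,Q=O(\log\kappa)$ and $V_j\ge\eta^2$. Since $p\le3$, we also have $2^{-j}V_j\le V_0$. One run of Algorithm 2 thus draws

$$
\sum_{j=0}^J\frac K{2^j}Lm_j\le\frac{2L^3(J+1)^3KV_0}{\eta^2}=O\big(r^{p-3}\eta^{-3}\log^6\kappa\big)=O\big(\kappa^{2p'}\log^6\kappa\big)
$$

samples, at $K=O(\kappa^{p'})$ prices. There are $Q$ runs. Validation adds $Q+1$ prices and $O(\kappa^{\max\{2,p'\}}\log^2\kappa)$ samples. The last assertion of the theorem follows from Proposition 1. ∎

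### A.12 Proof of Theorem 12

Notation in this proof is local, $C$ denotes absolute constants, and $K$ is a large integer. We construct two families with $c_{\max}=1$. Family (A) gives the exponent $3$, and family (B) gives $2p'$.

**Step 1: the price set.** Let $\mathcal V$ be the set of nonempty binary strings of length at most $K$. Write $v\preceq w$ if $v$ is a prefix of $w$. Joining each string to its parent by a unit segment gives a metric tree $(\mathbb T,d)$, rooted at the empty string.

Identify a point of $\mathbb T$ with the vector $x\in\mathbb R^{\mathcal V}$ in which $x_v$ is the length of the edge above $v$ that lies on the path from the root to that point. The vertices $X_v$, including the root, are affinely independent. Let $\mathcal C$ be their convex hull. Its barycentric coordinates are $\lambda_v=x_v-x_{v0}-x_{v1}$, where $x_\emptyset:=1$ and coordinates below the leaves are $0$. Conversely, $x_v=\sum_{w\succeq v}\lambda_w$.

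We use the norm

$$
\|x\|^2:=32\sum_{j=0}^{\lceil\log_2(K+1)\rceil}2^{-j}\sum_{v\in\mathcal V}\Big(\sum_{w\succeq v,\ |w|<|v|+2^j}x_w\Big)^2 ,
$$

which becomes the standard Euclidean norm after a linear change of variables. The term $j=0$ shows that $x_v$ and $\lambda_v$ are $1$-Lipschitz. Each coordinate occurs in at most $2^j$ of the sums at scale $j$, so every edge has norm at most $\ell:=C\sqrt{\log K}$.

We claim that $\|x-x'\|\ge d(x,x')$ on $\mathbb T$. Let $o$ be the last common point of the root paths of $x$ and $x'$. By symmetry, assume $s:=d(o,x)\ge d(x,x')/2$. Choose $j$ with $s+1\le2^j<2(s+1)$.

Number the edges traversed from $o$ to $x$ by $i=0,1,\dots$. For the lower endpoint $v$ of edge $i$, the inner sums at $x$ and $x'$ differ by at least $s-i$. Moreover,

$$
\sum_{i\ge0}(s-i)_+^2\ge\max\{s^2,s^3/3\}\ge s^2(s+1)/4 .
$$

Hence $\|x-x'\|^2\ge4s^2\ge d(x,x')^2$, as claimed.

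**Step 2: smooth position functions.** Complete metric trees are hyperconvex (Kirk, 1998). A $1$-Lipschitz map from a subset of a metric space into a hyperconvex space extends to a $1$-Lipschitz map on the whole space (Aronszajn and Panitchpakdi, 1956). So the identity of $\mathbb T$ extends to a $1$-Lipschitz map $\rho:\mathbb R^{\mathcal V}\to(\mathbb T,d)$.

Define the signed distance to $v$ as $d(\cdot,v)$ on the subtree rooted at $v$ and as $-d(\cdot,v)$ elsewhere. Compose it with $\rho$ and mollify at radius $1$. The resulting function $\tau_v$ is smooth and $1$-Lipschitz, and it differs from the composition by at most $1$. A ball of radius $i$ in $\mathbb T$ contains $O(2^i)$ vertices. Since $2<e$,

$$
\sum_ve^{-d(\rho(x),v)}\le C,\qquad\sum_ve^{-|\tau_v(x)|}\le C\qquad\text{for all }x.\tag{6}
$$

**Step 3: the demand.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\chi_+:=(1-\chi)\mathbf 1_{(0,\infty)}$. Fix a smooth $\phi$ with $\phi(t)=t$ on $[0,1]$, $|\phi|\le2$ and $|\phi'|\le1$. Define

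$$
\text{(A)}\qquad\pi_v:=\frac a{\cosh\tau_v},\qquad\beta_v:=\delta\,\chi(\tau_v)\phi(\lambda_v);
$$

$$
\text{(B)}\qquad\pi_v:=\frac{a}{K(1+e^{-\tau_v})},\qquad\beta_v:=\frac\delta K\big[\chi(\tau_v)\phi(x_v)+\chi_+(\tau_v)\big].
$$

At each depth, at most one subtree contains $\rho(x)$. By (6), a small absolute constant $a>0$ therefore ensures $\sum_v\pi_v\le1/2$ in both families, and

$$
\sum_{|v|=i}\pi_v\le\frac1{2K}\quad\text{for every depth }i\text{ in (B)}.\tag{7}
$$

A small absolute constant $\delta>0$ then ensures $|\beta_v|\le\pi_v/2$.

For a large integer $I$, let $\Xi:=\{*\}\cup(\mathcal V\times\{\pm1\}\times[I])$, encoded as a finite set of demand vectors. Set

$$
P_x(v,b,i):=\frac{\pi_v+b\beta_v}{2I},\qquad P_x(*):=1-\sum_v\pi_v .
$$

In both families $\|\nabla\pi_v\|+\|\nabla\beta_v\|\le C\pi_v$, so the score is bounded by $C$. In (B), the same sum of norms is also at most $CK^{-1}e^{-|\tau_v|}$. By (6), the norm of the score then has mean at most $C/K$. Thus Assumption 2 holds with

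$$
M=C\ \text{ in (A), for every }p,\qquad M=CK^{-1/p}\ \text{ in (B)}.\tag{8}
$$

On $\mathbb T$, the functions $\beta_v$ have a simple form. If $\lambda_v>0$ then $|\tau_v|\le2$, so $\beta_v=\delta\lambda_v$ in (A). If $\tau_v>2$ then $x_v=1$, and if $\tau_v<-2$ then $x_v=0$. So $\beta_v=\delta x_v/K$ in (B).

**Step 4: the cost and the sales.** Choose a leaf $\sigma$ uniformly at random, and let $k(v)$ be the length of the common prefix of $v$ and $\sigma$. Put

$$
\theta_v:=\frac{k(v)}{2K}\ \text{ in (A)},\qquad\theta_v:=\tfrac12\mathbf 1\{k(v)=|v|\}\ \text{ in (B)}.
$$

Given $\sigma$, draw independent signs $\zeta_{v,i}$ with mean $\theta_v$. Set $c(v,b,i):=-b\zeta_{v,i}$ and $c(*):=0$. Then $\mathbb E_x[c]=-\sum_v\bar\zeta_v\beta_v(x)$, where $\bar\zeta_v:=I^{-1}\sum_i\zeta_{v,i}$.

Let $\gamma:=\delta/(4K)$ and $G(x):=\gamma\sum_v\lambda_v|v|+\mathbb E_x[c]$. If $\bar\zeta$ were equal to $\theta$, then on $\mathbb T$ both families would give

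$$
G=\gamma\sum_v\lambda_v\big(|v|-2k(v)\big)=\gamma\big(d(\cdot,\sigma)-K\big).
$$

Call the instance *good* if the derivative of $G$ along $X_{u'}-X_u$ is at most $-\gamma/2$ on every closed edge $u\to u'$ oriented toward $\sigma$. For large $I$, the law of large numbers shows that the instance is good with probability at least $0.9$.

With sums over all vertices including the root, define

$$
\Psi(x):=\frac12\sum_{v,w}\lambda_v\lambda_w\,(d(v,w)-1)_+ .
$$

Let $x\in\mathcal C\setminus\{X_\sigma\}$. Among the vertices with $\lambda_u>0$, choose $u$ farthest from $\sigma$, and let $u'$ be its neighbor toward $\sigma$. The direction $X_{u'}-X_u$ is feasible at $x$. Every other $w$ with $\lambda_w>0$ satisfies $d(u',w)=d(u,w)-1$. The derivative of $\Psi$ in this direction is therefore $-(1-\lambda_u-\lambda_{u'})$.

The distance from $x$ to the edge $[X_u,X_{u'}]$ is at most $(1-\lambda_u-\lambda_{u'})\,\mathrm{diam}\,\mathcal C$. Also, $\nabla G$ is Lipschitz on $\mathcal C$, uniformly over $|\bar\zeta_v|\le1$. Hence there is a number $\Lambda$, independent of $\sigma$ and $\zeta$, such that on good instances the derivative of $G$ in this direction is at most $-\gamma/2+\Lambda(1-\lambda_u-\lambda_{u'})$.

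Take $s(x,\xi):=-\gamma\sum_v\lambda_v|v|-\Lambda\Psi(x)$, multiplied by a smooth compactly supported cutoff that equals $1$ near $\mathcal C$. Neither $s$ nor $P_x$ depends on $\sigma$ or $\zeta$. Since $F=G+\Lambda\Psi$, every good instance satisfies

$$
\mathrm{res}(x)\ge\frac\gamma{2\ell}\qquad\text{for all }x\in\mathcal C\setminus\{X_\sigma\}.\tag{9}
$$

**Step 5: finding $\sigma$ takes many samples.** Put $\alpha:=K^{-2}$ in (A) and $\alpha:=K^{-1}$ in (B). Let

$$
w:=\lceil3\log_2K\rceil,\qquad n_0:=\lfloor1/(50\alpha)\rfloor,\qquad B:=\lfloor K/(2w)\rfloor,
$$

and suppose that $N\le n_0B/2$.

The $t$-th sample shows a node $v_t$ and a sign $\zeta_{v_t,i}$. We treat $*$ as the root, with no sign. Given the past, the law of the demand does not depend on $\sigma$. For large $I$, no index $i$ is repeated, except with probability $0.1$. We may therefore couple the experiment with an ideal one in which each sign is drawn afresh with mean $\theta_{v_t}$. Append a last node $v_{N+1}$ without a sign: it is the output if that is a leaf, and the root otherwise.

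Work in the ideal experiment. Let $t_j$ be the first time at which $k(v_t)\ge j$. For $j\in\{0,2w,\dots,2w(B-1)\}$, call block $j$ *fast* if $t_j<\infty$ and $t_{j+2w}\le t_j+n_0$. We show that each block is fast with probability at most $1/8$.

Condition on a finite value of $t_j$, on the first $j$ bits of $\sigma$, and on the history up to the node $v_{t_j}$, excluding its sign. The means of all earlier signs are determined by these $j$ bits. The remaining bits of $\sigma$ are therefore still uniform.

From this point on, consider a comparison experiment in which $k(v)$ is replaced by $\min\{k(v),j+w\}$ in the definition of $\theta_v$. Its history is independent of the bits after position $j+w$. Given that history, each node thus satisfies $k(v_t)\ge j+w+i$ with probability at most $2^{-i}$. In particular, for large $K$, the block is fast in this experiment with probability at most $(n_0+1)2^{-w}\le1/40$.

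We next bound the Kullback–Leibler divergence from the comparison experiment to the ideal one. Both laws include $\sigma$ and the history up to the node $v_{t_j+n_0}$, and expectations are taken in the comparison experiment. Two signs with means $\theta,\theta'\in[0,1/2]$ have divergence at most $\frac43(\theta-\theta')^2$. By the chain rule, we add at most $n_0$ contributions:

- The sign at time $t_j$ contributes at most $2^{-w}\le\alpha$, because $k(v_{t_j})>j+w$ has probability at most $2^{-w}$.
- In (A), each later sign contributes at most $\frac43\cdot\frac1{4K^2}\sum_{i\ge1}(2i-1)2^{-i}=\alpha$.
- In (B), the means differ only if $v_t\preceq\sigma$ and $|v_t|>j+w$. By (7), each later sign contributes at most $\frac13\sum_{i\ge1}\frac{2^{-i}}{2K}\le\alpha$.

The total is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. So the block is fast with probability at most $1/10+1/40=1/8$.

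If the output is $X_\sigma$, all $B$ blocks are completed within a total time $N\le n_0B/2$, so at least $B/2$ of them are fast. By Markov's inequality, this has probability at most $1/4$.

**Step 6: conclusion.** In the real experiment, the instance is good and the output differs from $X_\sigma$ with probability at least $1-\frac14-0.1-0.1>\frac12$. By (9), for some fixed cost function,

$$
\mathbb E\,\mathrm{res}(\hat x)^2\ge\frac{\gamma^2}{8\ell^2}\ge\frac1{CK^2\log K}.
$$

Any accuracy $\epsilon<1/(CK\sqrt{\log K})$ therefore requires $N>n_0B/2$. This is $\Omega(K^3/\log K)$ in (A) and $\Omega(K^2/\log K)$ in (B).

Given $\kappa$, use (8) and $\epsilon=M/\kappa$. We may take $K$ of order $\kappa/\sqrt{\log\kappa}$ in (A), and of order $(\kappa/\sqrt{\log\kappa})^{p'}$ in (B). Rescaling prices and money gives the prescribed values of $M$ and $c_{\max}$ without changing $\kappa$. Family (A) for $p\ge3$ and family (B) for $p<3$ give $N=\Omega(\kappa^q/\log^{1+q/2}\kappa)$. ∎
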